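# Mapping the Reach of Truncated Generative Drifts

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which distributions a diffusion sampler can generate when its drift is truncated to finitely many homogeneous polynomial operators with unrestricted time-dependent couplings. If the operators include $z$, $\|z\|^2z$, and one nonlinear anisotropic gradient, any nonzero noise lets the sampler approximate, in total variation, every density that is a function of the tree diagrams of the truncation. Loop diagrams give a converse for complete equivariant truncations, and for finite symmetry groups the two bounds decide universality exactly. Four couplings of degree at most three suffice for all $S_N\times O(m)$-invariant densities of $N\ge2$ points. For matrices of size at least $3\times3$, the cubic sampler is universal at every nonzero diffusion, although its deterministic limit has conserved charges. We give no bound on the size of the couplings.

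## 1 Introduction

Symmetry and power counting offer a systematic way to build generative models. In the path-integral formulation of Winterhalder [1], the reverse drift is expanded in equivariant polynomial operators and cut off at a fixed degree. For $N$ points in $\mathbb R^m$ with symmetry $S_N\times O(m)$, the cubic truncation leaves thirteen functions of time to be learned. Ref. [1] estimates the resulting error in the drift, and proposes a residual network for data beyond the reach of the truncation.

It does not ask what this reach is. A generative model is judged by its endpoint density, and couplings that vary in time can imitate operators that were dropped. We therefore ask which densities the truncated sampler can produce at all.

Earlier work treats such questions for deterministic flows, using vector fields that can move points in every direction. Five linear and quadratic fields generate all polynomial fields [2], Lie brackets steer ensembles of points [3], and bracket-generating fields have been proposed as a generative architecture [4]. Conditions for universality in total variation are known for affine-invariant families [5], and fixed nonlinearities under full affine control have been classified [6]. A symmetry forbids such affine controls.

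The nearest result is that of Agrachev and Letrouit [7], who steer finite ensembles with generic equivariant fields. It concerns points rather than densities, and does not decide the matter for a prescribed list of operators. Bracket generation is also not the right condition here. We will meet universal truncations whose Lie algebra has orbits of dimension at most two, in arbitrarily high dimension.

We establish the following:

(i) If the drift contains two radial operators and one nonlinear anisotropic gradient, every density that is a function of the tree diagrams can be approximated, at any nonzero noise;

(ii) For complete truncations, every such approximable density is a function of the loop diagrams. Generically these add only a finite amount of information to the trees;

(iii) For complete truncations and finite groups, this gives a necessary and sufficient condition for universality;

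(iv) Four of the thirteen couplings of Ref. [1] are universal for all $N\ge2$ and $m\ge1$, as is their analogue on any connected lattice;

(v) For matrix-valued data, universality can hold with noise and fail without it.

These are statements about approximation, and they do not imply that training finds the couplings.

Section 2 defines the model and states the theorems. Section 3 constructs the couplings, and Section 4 derives the obstructions. Section 5 works out examples, and Section 6 lists what remains open.

## 2 Truncated drifts and their diagrams

The answer is expressed through two algebras of polynomials, both built from the operator list alone.

### 2.1 The sampler

Let $d\ge2$, and let $\mathcal O_a$ be finitely many homogeneous polynomial vector fields on $\mathbb R^d$, called operators. In the sampling clock $s=1-t$ of Ref. [1], with the sign of the drift absorbed into the couplings, the sampler is

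$$
\mathrm dz=\sum_a c_a(s)\,\mathcal O_a(z)\,\mathrm ds+g(s)\,\mathrm dW_s,\qquad z(0)\sim\mathcal N(0,\mathbb I),\qquad 0\le s\le1. \tag{2.1}
$$

The schedule $g$ is continuous, fixed in advance, and not identically zero unless we say so. The couplings $c_a$ are arbitrary real step functions.

Trajectories that blow up are discarded, so the law of $z(1)$ may have mass below one. A probability density is *reachable* if it is a total-variation limit of such laws. In particular, the discarded mass must tend to zero.

If the operators are equivariant under a compact group $G\subset O(d)$, every reachable density is invariant. The sampler is *universal* if, conversely, every invariant density is reachable. The list is *complete* if its span is the space of all equivariant polynomial fields of degree at most $D$, for some $D\ge3$.

Our construction needs only the following assumption.

**(H)** The span of the operators contains $z$, $\|z\|^2z$, and $\nabla q$, where $q$ is a homogeneous polynomial of degree at least three that is not constant on the unit sphere $\mathbb S$.

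### 2.2 Trees and loops

Write $R=\|z\|^2$ and $\Gamma(f,f')=\nabla f\cdot\nabla f'$, and let vector fields act on functions as derivations.

- The *tree algebra* $\mathcal T$ is the smallest unital algebra of polynomials that contains $R$ and is closed under $\Gamma$ and all $\mathcal O_a$.
- The *loop algebra* $\mathcal L\supset\mathcal T$ is the smallest such algebra that is also closed under the Laplacian $\Delta$.

Diagrammatically, $\mathcal O_a$ attaches a vertex, $\Gamma$ joins two diagrams by one line, and only $\Delta$ closes a loop. Both algebras are spanned by homogeneous polynomials.

A *level set* of an algebra is a maximal set on which all its elements are constant. A density is a *function of* the algebra if it has a Borel version that is constant on level sets. By Blackwell's theorem, this is equivalent to having a version measurable for the $\sigma$-algebra that the algebra generates.

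**Theorem 1.**

(a) Under (H), every probability density that is a function of $\mathcal T$ is reachable.

(b) If $\nabla\cdot\mathcal O_a\in\mathcal L$ for all $a$, every reachable density is a function of $\mathcal L$. This condition holds for complete lists and for lists of gradients.

(c) On an open set of full measure, every element of $\mathcal L$ is constant on each connected component of each level set of $\mathcal T$.

Level sets are algebraic and so have finitely many components. The bounds (a) and (b) can therefore differ only in whether these components are distinguished.

We say that *trees separate generic orbits* if, for almost every $z$, the level set of $\mathcal T$ through $z$ is the orbit $Gz$.

**Theorem 2.** Let the operators be equivariant under a compact group $G$.

(a) If (H) holds and trees separate generic orbits, the sampler is universal.

(b) If the list is complete and the sampler is universal, the level set of $\mathcal T$ through almost every point is a finite union of orbits.

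(c) If the list is complete and $G$ is finite, the following are equivalent:

1. the sampler is universal;
2. $\mathcal T$ contains $d$ functionally independent polynomials, and every orthogonal map that commutes with all operators lies in $G$;
3. trees separate generic orbits.

None of these conditions involves the strength of the noise.

## 3 The latent norm as a register

The couplings do not depend on the state, so the sampler appears to have no feedback. However, the noise acting on the direction of $z$ has size $g/\|z\|$. If the drift can write a function of the direction into the norm, it can decide where the noise acts. We use this to prove Theorem 1(a), assuming (H) from Section 3.2 on.

### 3.1 Protocols and gates

A *move* is one of two operations:

- the time-one flow of a field in the span of the operators, with blow-ups discarded;
- the addition of noise, $z\mapsto z+\kappa\xi$, with $\kappa>0$ and $\xi$ standard normal.

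A *protocol* is a finite sequence of moves applied to the prior. Let $\mathcal M$ be the set of measures dominated by a vague limit of protocol laws.

Below, $\varphi$ ranges over nonnegative continuous functions of compact support. Vague compactness gives

$$
\nu_j\in\mathcal M\quad\text{and}\quad\liminf_j\nu_j(\varphi)\ge\nu(\varphi)\ \text{ for all }\varphi\qquad\Longrightarrow\qquad\nu\in\mathcal M. \tag{3.1}
$$

Moves preserve $\mathcal M$, because they pull $\varphi$ back to a nonnegative lower semicontinuous function.

**Lemma 3.** Every reachable density lies in $\mathcal M$. Under (H), every probability density in $\mathcal M$ is reachable.

*Proof.* The noise is additive. By Gronwall's inequality, a solution that survives depends continuously on its initial point and on the path $\int g\,\mathrm dW$ in the supremum norm. Replacing this path by its step approximations turns (2.1) into protocols. With (3.1), this proves the first claim.

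Now let $p\in\mathcal M$ have mass one, so that it is a weak limit of protocol laws. Choose $s_*$ such that both $\int_0^{s_*}g^2$ and $\tau=\int_{s_*}^1g^2$ are positive. Consider a protocol, appending a small noise move if it has none.

Divide $[0,s_*]$ into one interval of positive noise variance for each noise move. Conjugation by a dilation converts this variance into the required one. Run each block of flows, including these dilations, in a window of length $\delta$ at the appropriate end of an interval, with couplings of order $1/\delta$. Set the couplings to zero elsewhere.

As $\delta\to0$, the noise inside the windows vanishes. Hence $z(s_*)$ converges to the output of the protocol whenever the latter survives.

The law of $z(s_*)$ can thus be made to converge weakly to $p$. With zero couplings after $s_*$, the density of $z(1)$ converges pointwise to $p*\mathcal N(0,\tau\mathbb I)$, and in $L^1$ by Scheffé's lemma. Finally let $\tau\to0$. ∎

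A *gate* is a sub-Markov kernel $K$ such that $\nu K\in\mathcal M$ for every absolutely continuous $\nu\in\mathcal M$. We use three rules.

- **Composition.** A composition of gates is a gate if the intermediate measures are absolutely continuous.
- **Limits.** If $K_j$ are gates and $\liminf K_j\varphi\ge K\varphi$ almost everywhere for each $\varphi$, then $K$ is a gate. This follows from Fatou's lemma and (3.1).
- **Singular inputs.** If $K$ is a gate and every $K\varphi$ is lower semicontinuous, then $K$ preserves all of $\mathcal M$. To see this, precede $K$ by a noise move and let its variance vanish.

A smooth vector field on $\mathbb R^d\setminus\{0\}$ is *available* if its flows at all real times are gates, with trajectories that leave the domain discarded. The Trotter and group-commutator formulas converge wherever the limiting flow exists. Available fields therefore form a Lie algebra. By Gronwall's inequality, a smooth field that is a locally uniform limit of available fields is available. These are the usual Lie extensions [3, 6].

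### 3.2 Nonlinear maps of the register

We use the coordinates

$$
u=\|z\|^{-2}>0,\qquad\theta=z/\|z\|\in\mathbb S,
$$

and call $u$ the register. A formula that produces $u\le0$ means that the point is discarded. We write $\sigma$ for the uniform probability measure on $\mathbb S$.

A homogeneous field $X$ of degree $2k+1$, where $k$ may be a half-integer, takes the form

$$
X=u^{-k}\big(V+h\,u\,\partial_u\big),\qquad V=X(\theta)-\big(\theta\cdot X(\theta)\big)\theta,\qquad h=-2\,\theta\cdot X(\theta). \tag{3.2}
$$

The operators $z$ and $\|z\|^2z$ become $-2u\partial_u$ and $-2\partial_u$. They generate the increasing affine maps of the register.

Call a smooth function $F$ on $\mathbb S$ *readable* if $F\partial_u$ is available. This means that all shears $u\mapsto u+\tau F(\theta)$ are gates.

**Lemma 4.** The field $\phi(u)\partial_u$ is available for every smooth $\phi$.

*Proof.* Take $X=\nabla q$ in (3.2). Then $k>0$, $V=\nabla_{\mathbb S}q$, and $h$ is a nonzero multiple of $q$. The function $w=Vq=\|\nabla_{\mathbb S}q\|^2$ is analytic and not identically zero, so it is positive almost everywhere. In particular, the law of $q$ under $\sigma$ has a density.

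For smooth $\phi(u)$ and $P(\theta)$, define

$$
Y(\phi,P)=\phi'P\,V+\phi\,\big[(1-k)hP-VP\big]\partial_u .
$$

Direct computation gives, for every smooth $F(\theta)$,

$$
[\partial_u,X]=Y(u^{-k},1),\qquad[F\partial_u,Y(\phi,P)]=Y(\phi',FP). \tag{3.3}
$$

Taking $F=1$ makes $Y(u^{-k-j},1)$ available for all integers $j\ge0$. These powers span a $C^1$-dense space on compact intervals, so every $Y(\phi,1)$ is available. By (3.3), so is $Y(\phi,P)$ whenever $P$ is a polynomial in readable functions.

Next, $h\partial_u$ equals $Y(1,1)/(1-k)$ for $k\ne1$, and $X-Y(\log u,1)$ for $k=1$. Thus $q$ is readable. The field $Y(1,q)$ shows that $(1-k)hq-w$ is readable too. By $C^1$ approximation, $Y(\phi,P)$ is available whenever $P$ is a smooth function of $q$ and $w$.

We now choose $P$ to be a sawtooth. Fix $\eta>0$ and a smooth $\beta$ with $\beta(x)=1/x$ for $x\ge\eta$. For $\delta>0$, choose open intervals $I_j$ centered at $j\delta$, with disjoint closures, such that

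$$
\sigma\Big(q\notin\bigcup_jI_j\Big)\le\delta .
$$

Let $\chi$ be smooth with $|\chi|\le\delta$ and $\chi(x)=j\delta-x$ on $I_j$. Set $P=\chi(q)\beta(w)$. Where $q\in I_j$ and $w>\eta$, we have $VP=-1+O(\delta)$, and the flow of $Y(\phi,P)$ obeys

$$
\dot u=\phi(u)\big(1+O(\delta)\big),\qquad\dot\theta=O(\delta),\qquad\dot q=\phi'(u)\,(j\delta-q). \tag{3.4}
$$

The errors are uniform at fixed $\eta$ and for $u$ in a compact interval.

If $\phi'\ge0$, the last equation keeps $q$ inside $I_j$ in forward time. Take $\delta=2^{-n}$. By Borel–Cantelli, the forward flow converges to that of $\phi\partial_u$ for almost every initial point with $w>\eta$. Letting $\eta\to0$ shows that the forward flow of $\phi\partial_u$ is a gate.

For compactly supported $\phi$, write $\pm\phi=(\pm\phi+Cu)-Cu$ with $C\ge\sup|\phi'|$, and apply the Trotter formula. General $\phi$ follows by a locally uniform limit. ∎

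### 3.3 Reading the tree diagrams

Lemma 4 and the identity

$$
\big[F_1\partial_u,[F_2\partial_u,u^2\partial_u]\big]=2F_1F_2\,\partial_u
$$

show that the readable functions form a unital algebra. Let $\Sigma$ be the $\sigma$-algebra they generate. They are dense in $L^1(\Sigma)$, so by the limit rule the shear by any bounded $\Sigma$-measurable function is a gate. In particular, every smooth $\Sigma$-measurable function is readable.

**Lemma 5.** The restriction to $\mathbb S$ of every element of $\mathcal T$ is readable.

*Proof.* For homogeneous $f,f'$ and an operator $X$, we have on $\mathbb S$

$$
Xf=Vf-\tfrac12(\deg f)\,hf,\qquad\Gamma(f,f')=\nabla_{\mathbb S}f\cdot\nabla_{\mathbb S}f'+(\deg f)(\deg f')\,ff' .
$$

By polarization, it suffices to show that $h$, $VF$, and $\|\nabla_{\mathbb S}F\|^2$ are readable whenever $F$ is. Adding a constant, we may assume $F>0$.

*Amplifying a flow.* Put $H=u-F(\theta)$. Apply the gate $u\mapsto\epsilon u+F(\theta)$, then a move of size $\epsilon$, and then the inverse gate $u\mapsto H/\epsilon$. As $\epsilon\to0$ the direction is unchanged. The register records the first-order change of $H$ at the point with coordinates $(F(\theta),\theta)$.

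If the move is the flow of $X$ for time $\epsilon\tau$, the limit is

$$
u\mapsto u+\tau F^{-k}\,(hF-VF).
$$

The choice $F=1$ shows that $h$ is readable. General $F$ then gives $VF$.

*Amplifying the noise.* If the move is $z\mapsto z+\epsilon\kappa\xi$, the limit is

$$
u\mapsto u+\kappa\sqrt{v(\theta)}\,\zeta,\qquad v=\|\nabla H\|^2\big|_{u=F}=4F^3+F\|\nabla_{\mathbb S}F\|^2>0, \tag{3.5}
$$

where $\zeta$ is a scalar standard normal. This gate accepts singular inputs. Its output is absolutely continuous whenever the law of $\theta$ is.

*Turning the variance into a shift.* The rounding map $u\mapsto\delta\lceil u/\delta\rceil$ is a gate, since it is the long-time limit of the flow of $\sin^2(\pi u/\delta)\,\partial_u$. Fix $\lambda,\tau>0$. Round once, and then repeat the following cycle $\lfloor\tau/\delta\rfloor$ times:

1. apply (3.5) with $\kappa=\delta\sqrt\lambda$;
2. add $\delta/4$ to $u$;
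3. round.

Only the first step receives a singular input, so the composition is a gate.

At fixed $\theta$, the register performs a random walk with independent steps $\delta\lceil\frac14+\sqrt{\lambda v}\,\zeta\rceil$. By the law of large numbers, uniformly along the walk, the limit $\delta\to0$ is the shear by $\tau\,\omega(\lambda v)$, where

$$
\omega(x)=\mathbb E\,\big\lceil\tfrac14+\sqrt x\,\zeta\big\rceil .
$$

Using $-\delta/4$ in the second step replaces $\omega$ by $1-\omega$. Subtracting $\tau$ afterwards gives the opposite shear. Since $\omega$ is smooth on $(0,\infty)$, the function $\omega(\lambda v)$ is readable.

We have $\omega(0^+)=1$, while equidistribution of the fractional part gives $\omega(\infty)=3/4$. Hence $\omega$ is not invariant under any nontrivial dilation, and the functions $x\mapsto\omega(\lambda x)$ separate the points of $(0,\infty)$. By Stone–Weierstrass, $v$ is $\Sigma$-measurable. So is $\|\nabla_{\mathbb S}F\|^2=(v-4F^3)/F$. ∎

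Extracting a squared gradient by a singular conjugation is familiar from bilinear quantum control [8]. The rounding cycle is a Brownian ratchet [9].

### 3.4 Rejection sampling

Steering by state-dependent noise is known in feedback control [10]. The register lets us do it with couplings that depend on time alone.

Let $r\ge0$ be a $\Sigma$-measurable function with finitely many values. The map

$$
z\mapsto r(\theta)\,\theta \tag{3.6}
$$

is a gate, because it is the limit of $u\mapsto\epsilon u+(r+\epsilon)^{-2}$.

Let $\mathcal D$ be the $L^1(\sigma)$-closure of the angular densities of the absolutely continuous probability measures in $\mathcal M$. The prior shows that $1\in\mathcal D$.

Fix $A\in\Sigma$ with $\sigma(A)>0$. Apply (3.6) with $r=\rho\,\mathbf 1_A$, and then add unit noise. A direction outside $A$ is sent to the origin and redrawn uniformly. A direction inside $A$ is moved by a rotation-invariant kernel that tends to the identity on $L^1(\sigma)$ as $\rho\to\infty$. Hence $\mathcal D$ is preserved by the $L^1$-contraction

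$$
\alpha\mapsto\alpha\,\mathbf 1_A+\int_{A^c}\alpha\,\mathrm d\sigma .
$$

Starting from $1$, the $n$-th iterate is constant on $A$ and equals $\sigma(A^c)^n$ on $A^c$. It follows that $\mathbf 1_A/\sigma(A)\in\mathcal D$.

Now let $A$ be a disjoint union of sets $A_l\in\Sigma$, and apply (3.6) with $r=r_l>0$ on $A_l$. In polar coordinates this gives

$$
\frac1{\sigma(A)}\sum_l\delta_{r_l}\otimes\sigma|_{A_l}\in\mathcal M. \tag{3.7}
$$

*Proof of Theorem 1(a).* By Lemma 5, a density that is a function of $\mathcal T$ is jointly measurable in the radius and $\Sigma$. Binning the radius and approximating by simple functions, it is a weak limit of probability measures

$$
\sum_la_l\,\delta_{r_l}\otimes\sigma|_{B_l},\qquad a_l>0,\quad B_l\in\Sigma. \tag{3.8}
$$

The sums are finite, but the sets $B_l$ may overlap.

Choose disjoint intervals $J_l\subset[0,1)$ with lengths proportional to $a_l$, and set

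$$
A_l=B_l\cap\{nq\bmod1\in J_l\}.
$$

These sets are disjoint and lie in $\Sigma$. Since the law of $q$ has a density, the Riemann–Lebesgue lemma gives $\sigma|_{A_l}\to|J_l|\,\sigma|_{B_l}$ weakly as $n\to\infty$. Thus (3.7) converges to (3.8). The claim follows from (3.1) and Lemma 3. ∎

## 4 Sum rules and accidental symmetries

We turn to what no choice of couplings can achieve. The algebra $\mathcal L$ is a Laplacian algebra in the sense of Mendes and Radeschi [11, 12], and we borrow their averaging projection.

### 4.1 Sum rules from the loop algebra

*Proof of Theorem 1(b).* Let $\Pi$ be the orthogonal projection of $L^2(\sigma)$ onto the closure of $\mathcal L|_{\mathbb S}$. It is a conditional expectation, so it extends to $L^1$. We let it act on each sphere about the origin. A density $p$ is a function of $\mathcal L$ exactly when $\Pi p=p$.

The spherical Laplacian preserves $\mathcal L|_{\mathbb S}$, which therefore contains the harmonic components of its elements. Hence $\Pi$ preserves each space of spherical harmonics and maps polynomials to polynomials. Gaussian convolution acts on each such space through the radial variable alone, so it commutes with $\Pi$. Noise moves thus preserve functions of $\mathcal L$.

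A flow move along $X$ sends $p$ to

$$
p(e^{-X}z)\,\exp\Big[-\int_0^1(\nabla\cdot X)(e^{-\tau X}z)\,\mathrm d\tau\Big], \tag{4.1}
$$

read as zero where the backward flow blows up. Suppose $z$ and $z'$ lie in one level set of $\mathcal L$. For $f\in\mathcal L$, the analytic functions $f(e^{-\tau X}z)$ and $f(e^{-\tau X}z')$ have the same Taylor series in $\tau$, so they agree. Taking $f=R$ shows that the blow-up times agree too. Since $\nabla\cdot X\in\mathcal L$, the density (4.1) is again a function of $\mathcal L$.

Every protocol law $\mu$ therefore satisfies the sum rules

$$
\int\chi(\|z\|)\,(f-\Pi f)(\theta)\,\mathrm d\mu(z)=0 \tag{4.2}
$$

for all polynomials $f$ and all $\chi\in C_c(0,\infty)$. The integrand is continuous with compact support. By Lemma 3, a reachable density $p$ is a weak limit of protocol laws, so it also satisfies (4.2). This means $\Pi p=p$.

It remains to check the divergence condition. If $f$ is homogeneous of positive degree and $\nabla f$ lies in the span of the operators, then

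$$
f=\frac{\nabla f\cdot\nabla R}{2\deg f}\in\mathcal T .
$$

For a gradient operator $\nabla f$, this gives $\Delta f\in\mathcal L$. For a complete list, it shows that $\mathcal T$ contains all invariants of degree at most $D+1$, including the divergences. ∎

### 4.2 Trees determine loops locally

Closing a loop measures the mean curvature of the level sets. For singular Riemannian foliations of spheres, this curvature is constant along leaves by a focal-point argument [13, 11]. We adapt that idea directly, because we do not know that the level sets of $\mathcal T$ form such a foliation.

*Proof of Theorem 1(c).* Choose a maximal functionally independent family $b=(b_1,\dots,b_r)$ in $\mathcal T$. Set $\Gamma_{ij}=\Gamma(b_i,b_j)$ and $U=\{\det\Gamma_{ij}\ne0\}$. The set $U$ is open, has full measure, and is a union of level sets of $\mathcal T$.

On $U$, every element of $\mathcal T$ is locally a function of $b$. The components of the level sets of $\mathcal T$ in $U$ are thus the components of the fibers of $b|_U$. We call them leaves, and fix one leaf $L$.

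*Normal lines.* For $c\in\mathbb R^r$, put $f=c\cdot b$ and $\Psi_c(x)=x+\nabla f(x)$. Let $f_t$ be the local analytic solution of

$$
\partial_tf_t+\tfrac12\Gamma(f_t,f_t)=0,\qquad f_0=f .
$$

Its Taylor coefficients in $t$ lie in $\mathcal T$ by recursion. Its characteristics are $x_t=x+t\nabla f(x)$, along which $\nabla f_t(x_t)=\nabla f(x)$.

Differentiation along a characteristic acts as $\partial_t+\Gamma(f_t,\cdot)$. For $a\in\mathcal T$, the coefficients of the polynomial $t\mapsto a(x_t)$ therefore lie in $\mathcal T$, and

$$
a\circ\Psi_c\in\mathcal T. \tag{4.3}
$$

Moreover, $\nabla f_t\wedge\nabla b_1\wedge\dots\wedge\nabla b_r=0$ by maximality of $b$. This gives

$$
\nabla f(x)\wedge\nabla b_1(x_t)\wedge\dots\wedge\nabla b_r(x_t)=0 \tag{4.4}
$$

for small $t$, and then for all $t$, since the expression is polynomial in $t$.

*A left inverse.* By (4.3), the polynomial map $Q(c)=b(\Psi_c(x))$ does not depend on $x\in L$. Its derivative $\mathrm dQ(0)=(\Gamma_{ij})$ is invertible.

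Suppose $\mathrm dQ(c)$ is invertible. Then $x'=\Psi_c(x)$ lies in $U$, and (4.4) gives $\nabla f(x)=\sum_jc_j'\nabla b_j(x')$. The coefficients solve

$$
\sum_j\Gamma_{ij}(x')\,c_j'=\big(\mathrm dQ(c)\,c\big)_i .
$$

By (4.3), they do not depend on $x\in L$. Hence $\Psi_{-c'}\circ\Psi_c$ is the identity on $L$, and $\mathrm d\Psi_c$ is injective on $T_xL$.

*Tangential trace.* Let $y\in T_xL$ be an eigenvector, with eigenvalue $\kappa\ne0$, of the Hessian form of $b_j$ restricted to $T_xL$. Take $c=-e_j/\kappa$. Then $\mathrm d\Psi_c\,y$ is normal to $L$ at $x$, so it equals $\sum_i\gamma_i\nabla b_i(x)$ for some $\gamma\in\mathbb R^r$.

Applying $\mathrm db(x')$ gives $\mathrm dQ(c)\gamma=0$, because $b\circ\Psi_c$ is constant on $L$. If $\mathrm dQ(c)$ were invertible, we would obtain $\mathrm d\Psi_c\,y=0$, contradicting injectivity.

Thus $-1/\kappa$ is a root of the nonzero polynomial $t\mapsto\det\mathrm dQ(te_j)$, which does not depend on $x$. The tangential trace of the Hessian takes finitely many values on $L$. Being continuous, it is constant.

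*Normal trace.* This equals $\sum_{i,l}(\Gamma^{-1})_{il}\,\mathrm{Hess}\,b_j(\nabla b_i,\nabla b_l)$, where

$$
2\,\mathrm{Hess}\,b_j(\nabla b_i,\nabla b_l)=\Gamma(b_i,\Gamma_{jl})+\Gamma(b_l,\Gamma_{ij})-\Gamma(b_j,\Gamma_{il})\in\mathcal T .
$$

It is constant on $L$ as well, and therefore so is $\Delta b_j$.

A polynomial that is constant on leaves is locally a smooth function of $b$. By the chain rule, such polynomials form an algebra closed under $\Gamma$, $\Delta$, and all $\mathcal O_a$. This algebra contains $\mathcal L$. ∎

### 4.3 The universality criterion

*Proof of Theorem 2.* (a) If trees separate generic orbits, every invariant density is a function of $\mathcal T$ after a change on a null set. Theorem 1(a) applies.

(b) By Theorem 1(b) and (c), every continuous invariant density agrees almost everywhere with a function that is constant on leaves. In local coordinates adapted to $b$, continuity shows that it is itself constant on leaves. Such densities separate orbits, so each leaf lies in one orbit. Each level set in $U$ is invariant and has finitely many leaves.

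(c) *1 implies 2.* The leaves are points by (b), so $r=d$. If an orthogonal map $\iota$ commutes with all operators, every reachable density is $\iota$-invariant. Universality then gives $\iota z\in Gz$ for all $z$. Since $\mathbb R^d$ is not a finite union of proper subspaces, $\iota\in G$.

*2 implies 3.* Let $x\in U$, and let $x'$ lie in the same level set. Then $b$ is an analytic coordinate system near both points. Let $\iota$ be the local map from $x$ to $x'$ with $b\circ\iota=b$. The coordinate derivatives are

$$
\frac{\partial}{\partial b_i}=\sum_j(\Gamma^{-1})_{ij}\,\Gamma(b_j,\cdot),
$$

and they preserve $\mathcal T[1/\det\Gamma_{ij}]$. Every $f\in\mathcal T$ thus has the same Taylor series in $b$ at $x$ and at $x'$, so $f\circ\iota=f$.

Applied to $\Gamma_{ij}$, this shows that $\iota$ is a local isometry, hence the restriction of a Euclidean motion. Applied to $R$, it shows that the motion is orthogonal. Applied to $\mathcal O_ab_j$, it shows that the motion commutes with every operator. So $\iota\in G$ and $x'\in Gx$. This step parallels the characterization of finite-group invariants among Laplacian algebras in Refs. [11, 12].

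*3 implies 1.* Some $\mathcal O_aR$ is nonconstant on $\mathbb S$, since otherwise $\mathcal T=\mathbb R[R]$. Take this polynomial as $q$, multiplied by $R$ if its degree is below three. Then $q$ is invariant of degree at most $D+1$. Completeness gives (H), and (a) applies. ∎

## 5 Cubic drifts for symmetric data

In the standard models the criterion can be checked by hand.

### Example: point clouds and lattices

Place vectors $z_i\in\mathbb R^m$ on the vertices of a connected simple graph with $N\ge2$ vertices and adjacency matrix $\mathsf A$. Consider the drift

$$
f_i=a(s)\,z_i+\bar a(s)\,(\mathsf Az)_i+\lambda_1(s)\,\|z_i\|^2z_i+\lambda_2(s)\,S\,z_i,\qquad S=\frac1N\sum_j\|z_j\|^2. \tag{5.1}
$$

On a lattice, this is the Langevin drift of the $O(m)$ model with one extra global term. On the complete graph, $(\mathsf Az)_i=N\bar z-z_i$, where $\bar z$ is the mean point. There (5.1) uses four of the thirteen operators of Ref. [1].

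**Corollary 6.** For every nonzero diffusion schedule, the drift (5.1) is universal for the product of the graph's automorphism group and $O(m)$. In particular, the cubic truncation of Ref. [1] is universal for $S_N\times O(m)$ whenever $N\ge2$.

*Proof.* Put $\rho_i=\|z_i\|^2$. Assumption (H) holds with $q=\frac14\sum_i\rho_i^2$. The flow of $X=\nabla q$ multiplies $z_i$ by

$$
\psi_i(t)=(1-2t\rho_i)^{-1/2}.
$$

Applying the hopping operator $j$ times to $R$ gives $2^j\sum_{i,l}(\mathsf A^j)_{il}\,z_i\cdot z_l$. Applying powers of $X$ then shows that $\mathcal T$ contains every Taylor coefficient in $t$ of

$$
\sum_{i,l}(\mathsf A^j)_{il}\,(z_i\cdot z_l)\,\psi_i(t)\,\psi_l(t),\qquad j\ge0. \tag{5.2}
$$

Almost every $z$ has distinct $\rho_i$ and no vanishing inner product. Let $z'$ lie in the level set of such a $z$. The case $j=0$ fixes all power sums of the $\rho_i$, so $\rho'_{\pi(i)}=\rho_i$ for some permutation $\pi$.

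Analytic continuation around $t=1/(2\rho_i)$ reverses the sign of $\psi_i$ alone. Taking the part of (5.2) that is odd in both $\psi_i$ and $\psi_l$ gives, for $i\ne l$,

$$
(\mathsf A^j)_{\pi(i)\pi(l)}\;z'_{\pi(i)}\cdot z'_{\pi(l)}=(\mathsf A^j)_{il}\;z_i\cdot z_l .
$$

For $j=1$, this says that $\pi$ maps edges to edges, so $\pi$ is an automorphism. Since the graph is connected, each pair has $(\mathsf A^j)_{il}>0$ for some $j$. The Gram matrices therefore agree after relabeling, and the configurations differ by an element of $O(m)$. Theorem 2(a) applies. ∎

### Example: matrices, where noise is essential

Let $Z\in\mathbb R^{N\times m}$ with $n=\min(N,m)\ge3$, and let $G=O(N)\times O(m)$. The complete cubic drift is

$$
f=a(s)\,Z+\lambda_1(s)\,ZZ^\top Z+\lambda_2(s)\,R\,Z .
$$

Assumption (H) holds with $q=\frac14\mathrm{Tr}\big[(Z^\top Z)^2\big]$. Repeated application of $\nabla q$ to $R$ gives all power sums of the squared singular values $\rho_i$. Trees separate orbits, so the sampler is universal for every $g\not\equiv0$.

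At $g\equiv0$, the variables $y_i=1/\rho_i$, in increasing order, all obey the same affine equation,

$$
\dot y_i=-2(a+\lambda_2R)\,y_i-2\lambda_1 .
$$

The $n-2$ ratios

$$
\frac{y_i-y_1}{y_2-y_1},\qquad i=3,\dots,n,
$$

are conserved for every choice of couplings. They are the classical Riccati invariants, known also from identical coupled oscillators [14].

Take an invariant target on which these ratios lie in a set of prior probability $\epsilon$. Every deterministic cubic sampler gives that set mass at most $\epsilon$. With arbitrarily weak noise, the same three operators approximate the target to any accuracy. Stochastic and deterministic sampling, which can reproduce each other's marginals for unrestricted drifts, are therefore inequivalent inside a truncation.

### Score matching and the range of validity

A reachable density need not be found by regression. For an affine forward process and operators of degree at most $D$, the denoising loss depends on the data only through moments of order at most $2D$. This was observed for polynomial denoisers in Ref. [15]. It holds equally for flow matching with linear interpolation.

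Let $P(R)$ be the orthogonal polynomial of degree $D+1$ for the law of $R$ under the prior. Multiply the prior by the positive or the negative part of $P(R)$, and normalize. The two resulting densities are mutually singular and have the same moments through order $2D$.

Both are functions of $R$, so under (H) both are reachable. Yet they define the same loss, and any model selected by that loss is at $L^1$ distance at least one from one of them. The limitation then lies in the objective rather than in the operator list.

Our construction uses large, rapidly varying couplings and does not keep the state where the drift is nearly linear. It is therefore consistent with the power-counting estimates of Ref. [1], which assume that regime.

## 6 Outlook

For a complete truncation satisfying (H), the reachable densities lie between the functions of its tree diagrams and the functions of its loop diagrams. For point clouds, lattices, and matrices, cubic operators already reach every density that the symmetry allows.

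Three cases remain open.

- For groups of positive dimension, our criterion is sufficient, but we have shown it to be necessary only up to a finite ambiguity between orbits.
- A single point with the drift $az+\lambda\|z\|^2z$ violates (H), and we do not determine its reach.
- We have not decided whether the point-cloud drift stays universal without noise.

The main practical question is cost. We have no bound on the couplings needed for a given accuracy, and no uniformity in $N$. Since higher operators add no reachable densities in these examples, such bounds would measure what those operators contribute.
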